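# Doubly and Triply Exponential Lower Bounds for the Multiplicative Algorithm in Optimal Kernel Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Optimal kernel learning builds a Gaussian process surrogate by minimizing a convex loss over mixtures of low-dimensional kernels. Kang and Xu (2025) compute the mixture weights with the multiplicative algorithm of optimal design. They prove that it converges monotonically when the kernel matrices are positive definite, but give no rate. We show how slow the convergence can be. For every large $L$, we construct data of bit size polynomial in $L$, with one univariate Gaussian kernel per input, on which the algorithm, started from uniform weights, stays a factor $L$ above the optimal loss for $2^{2^L}$ iterations. For positive definite matrices we also prove an upper bound that is doubly exponential in the number of kernels. This dependence is optimal when nonuniform initial weights are allowed. If an input may take repeated values, the delay can be triply exponential, although no weight vanishes and the algorithm still converges. The lower bounds hold for every exponent in $(0,1]$. They assume exact arithmetic and use an exponentially small nugget.

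*Keywords:* Optimal Design, Multiplicative Algorithm, Multiple Kernel Learning, Iteration Complexity.

## 1 Introduction

A Gaussian process model with many inputs can be simplified by replacing its covariance function with a convex combination of kernels that each involve few inputs. Kang and Xu (2025) treat the choice of this combination as an optimal design problem. For a given finite set of kernels, they find the weights by repeatedly multiplying each one by a power $\delta\in(0,1]$ of its negative partial derivative. Their Theorem 4 shows that the loss decreases to its global minimum if the kernel matrices are positive definite. To ensure this, they assume that no input takes the same value twice. The loss is smooth and convex, so one would expect a polynomial bound on the number of iterations. We show that there is not even an exponential bound.

### 1.1 Related Literature

Three lines of work are relevant.

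The first concerns the multiplicative algorithm of Silvey, Titterington and Torsney (1978). Yu (2010) proved monotonic convergence for a broad class of criteria. Zhao (2025) simplified the proof of monotonicity and gave an example in which one step reaches the boundary of the simplex. For $D$-optimality, the error after $k$ steps is of order $1/k$ (Cohen et al., 2019). Chu and Li (2026) obtain such rates for log-homogeneous objectives that satisfy a second-order condition. The kernel learning loss is a multiresponse $c$-criterion, which can be minimized by second-order cone programming (Sagnol, 2011).

The second concerns $\delta=1/2$. The update is then the multiple kernel learning method of Xu et al. (2010), a form of iteratively reweighted least squares. Beck (2015) proved a rate for a smoothed version of that scheme. Straszak and Vishnoi (2016) proved one for a damped version, and showed that the undamped scheme can fail to converge when a coordinate becomes exactly zero. None of these works gives a superpolynomial lower bound for a convergent run.

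The third constructs slow instances of other algorithms. Exponentially long improving paths go back to Klee and Minty (1972), and Friedmann (2009) made an improvement algorithm simulate a binary counter. The closest work is Anagnostides et al. (2026). They prove an exponential lower bound for multiplicative weights, and a doubly exponential one for fictitious play, in potential games with nonconcave potentials. We borrow their idea that an action must make up its accumulated deficit before it is used, so that delays multiply along a path. The recursion in our upper bound also resembles theirs.

### 1.2 Our Contribution

For $M$ positive definite kernel matrices, we prove that $R^{O(2^M)}$ iterations suffice. Here $R$ bounds the conditioning, the inverse accuracy, $1/\delta$ and the logarithms of the inverse initial weights. An instance with $\log R$ polynomial in $M$ needs $2^{2^{(M-1)/6}}$ iterations. With polynomially many more kernels, the same delay occurs from uniform weights. If repeated input values are allowed, the delay can be triply exponential in a power of the bit size. Thus the assumption of distinct values saves at least one full exponential in the worst case.

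The main obstacle is convexity. At every iterate far from optimal, some kernel in the optimal mixture gains weight at a constant rate. Our kernels form a binary counter in which such gains are repeatedly erased. The last bit of the counter moves the gain between kernels, and the kernel that loses it falls much faster than it rose.

Section 2 reviews the weight procedure, and Section 3 states the bounds. Section 4 constructs the counter, and Section 5 illustrates it. Section 6 discusses limitations. All proofs are in the Supplementary Material.

## 2 Review of the Optimal Weight Procedure

Let $K_1,\dots,K_M$ be positive semidefinite $n\times n$ matrices, let $y\ne0$ be the response vector, and let $\eta>0$ be the nugget. For $\lambda$ in the probability simplex, put
$$
\Sigma(\lambda)=\sum_i\lambda_iK_i+\eta I,\qquad \alpha=\Sigma(\lambda)^{-1}y,\qquad Q(\lambda)=\eta\,y^\top\alpha,\qquad d_i=\alpha^\top K_i\alpha .
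$$
Write $Q^*=\min Q$. From positive initial weights, the procedure iterates
$$
\lambda_i^{(k+1)}=\frac{\lambda_i^{(k)}d_i^{\delta}}{\sum_j\lambda_j^{(k)}d_j^{\delta}},\qquad 0<\delta\le1. \tag{1}
$$
Kang and Xu start from uniform weights and take $\delta=1$ by default. As in their theorem, we use no stopping rule and delete no kernels.

Replacing $(K_i,\eta)$ by $(K_i/\eta,1)$ changes neither $Q$ nor the iterates. Let $\bar d$ and $\operatorname{Var}(d)$ be the mean and variance of the $d_i$ under $\lambda$. We need a quantitative form of monotonicity.

**Lemma 1 (Descent).** *Let $\eta=1$ and $K_i\preceq\kappa I$ with $\kappa\ge1$. For all weight vectors $\lambda,\mu$,*
$$
Q(\mu)=Q(\lambda)-\sum_i(\mu_i-\lambda_i)d_i(\lambda)+\|\alpha(\mu)-\alpha(\lambda)\|_{\Sigma(\mu)}^2. \tag{2}
$$
*If all $\lambda_i$ and $d_i$ are positive, one step of (1) satisfies*
$$
Q-Q^+\ \ge\ \max\Big\{\|\alpha-\alpha^+\|^2,\ \frac{\delta\operatorname{Var}(d)}{3\kappa^2Q}\Big\}. \tag{3}
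$$

## 3 Worst-Case Number of Iterations

### 3.1 Upper Bound

**Theorem 1 (Convergence and Iteration Bound).** *Let $\delta\in(0,1]$ and $\lambda^{(0)}>0$.*

1. *If every $d_i$ is positive at every iteration, then $Q(\lambda^{(k)})\to Q^*$.*
2. *Suppose that $\kappa^{-1}\eta I\preceq K_i\preceq\kappa\eta I$ for all $i$. For $\varepsilon\in(0,1]$, put*
$$R=\max\{2,\ \kappa,\ 1/\delta,\ 1/\varepsilon,\ \max_i\log(1/\lambda_i^{(0)})\}.$$
*Then $Q(\lambda^{(k)})\le(1+\varepsilon)Q^*$ for all $k\ge R^{C2^M}$, where $C$ is an absolute constant.*

### 3.2 Lower Bounds

**Definition 1 (Gaussian Instance).** A Gaussian instance consists of a rational design $X\in[0,1]^{n\times M}$, a rational response $y$ and a rational nugget $\eta$, with
$$K_i=\big[\exp\{-(X_{ki}-X_{li})^2\}\big]_{k,l}.$$
Its *size* is its total bit length. It has *no ties* if each column of $X$ has distinct entries.

**Theorem 2 (Designs without Ties).** *For every large $L$ there are two Gaussian instances without ties, each of size $L^{O(1)}$, such that for every $\delta\in(0,1]$,*
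$$
Q(\lambda^{(k)})\ge L\,Q^*\qquad\text{for all }k\le2^{2^L}.
$$
*In instance (a) the initial weights are uniform. In instance (b) there are $M=6L+1$ kernels, and the initial weights satisfy $\log(1/\lambda_i^{(0)})\le2^{L^{13}}$.*

For a design without ties, truncating the series of $\exp(2xx')$ gives
$$
\det K_i\ge e^{-2n}\prod_{a=0}^{n-1}\frac{2^a}{a!}\prod_{k<l}(X_{ki}-X_{li})^2 .
$$
Since $\|K_i\|\le n$, it follows that $\log\kappa$ is polynomial in the size. For fixed $\delta$ and $\varepsilon$ and uniform initial weights, Theorems 1 and 2(a) therefore place the worst case at size $N$ between $2^{2^{N^{\Omega(1)}}}$ and $2^{2^{O(N)}}$. Instance (b) identifies the dependence on $M$. Among instances with $R\le2^{M^c}$, where $c$ is a large constant, the worst case is $2^{2^{\Theta(M)}}$.

With ties, no doubly exponential bound holds.

**Theorem 3 (Designs with Ties).** *For every large $L$ there is a Gaussian instance of size $L^{O(1)}$ with the following property. For every $\delta\in(0,1]$, starting from uniform weights, all weights stay positive and $Q(\lambda^{(k)})\to Q^*$, but*
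$$
Q(\lambda^{(k)})\ge L\,Q^*\qquad\text{for all }k\le2^{2^{2^{L-1}}}.
$$

## 4 Set of Basic Kernels: A Binary Counter

### 4.1 Kernels as Delayed Constraints

Take $\eta=1$, and put $\Phi=1/Q$ and $a=\alpha/Q$. Then $a$ attains the minimum in
$$
\Phi(\lambda)=\min_{y^\top a=1}\Big\{\|a\|^2+\sum_i\lambda_i\,a^\top K_ia\Big\}. \tag{4}
$$
For the counter we write $d_i=a^\top K_ia$. This rescaling does not change (1).

If $K_i=\phi_i\phi_i^\top$, then $d_i=r_i^2$, where $r_i=\phi_i^\top a$ can be any affine function on the hyperplane $y^\top a=1$. Most of our weight will lie on kernels with $r\equiv1$. Any other kernel then gains weight relative to them when $|r_i|>1$ and loses it when $|r_i|<1$. It acts as a constraint $|r_i|\le1$ that takes effect only after its weight has recovered.

### 4.2 Construction

Let $L$ be large. All implied constants are absolute. Set
$$
\beta=L^{-2},\quad \rho=2^{-L^{10}},\quad \gamma=\rho^2,\quad c_j=\gamma^{L+1-j}\ \ (-1\le j\le L),\quad \zeta=\gamma c_{-1},\quad T_0=2^{L^{12}} .
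$$
For $m\in\{1,L^{12}+1\}$, set
$$V=L^3m,\qquad \sigma=1/(100mV^2),\qquad \omega=\sigma/(10V^2).$$
Take $\chi=1/2$ for Theorem 2 and $\chi=0$ for Theorem 3. There are three kinds of kernels.

**Anchors.** These have $r\equiv1$. Their total weight is $\lambda_0$.

**Edges.** With variables $p_1,\dots,p_m$ and $p_0=V$, edge $i$ has $r_i=p_{i-1}-p_i$. Put $w=p_m/(V-m)$. The edges switch the counter on after an initial delay.

**Cells.** Each level $j=1,\dots,L$ has two cells, $(j,0)$ and $(j,1)$, with variables $z_{j0}$ and $z_{j1}$. Put
$$
x_j=z_{j0}+z_{j1},\quad x_{L+1}=0,\quad s_{j1}=x_{j+1},\quad s_{j0}=w-x_{j+1},\quad o=w-x_1 .
$$
Level $L+1$ has one *top cell*, with $s=w$ and $z\equiv0$. We omit cell indices when possible.

A cell at level 1 has one kernel,
$$r=1+s-z-\beta^2(1-s).$$
A cell at level $j\ge2$ has two more variables $u,v$ and three kernels,
$$
r_{\mathsf A}=\tfrac14(4+h_js-z-u-v),\qquad r_{\mathsf B}=u,\qquad r_{\mathsf C}=v .
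$$
Here $(h_j,\Lambda_j)=(3,jL^7)$ for $j\le L$, and $(h_{L+1},\Lambda_{L+1})=(L,L^9)$. The rest position of $v$ is
$$
\hat v_j=(1-\beta)(1-o)+(4+h_j-\chi-4e^{-\Lambda_j})\,o .
$$

The vector $a$ has coordinates
$$
\sqrt{c_0},\qquad \sqrt\sigma\,p_i,\qquad \sqrt{c_j}\,z_{jb},\qquad \sqrt{c_0}\,(v-\hat v_j),\qquad \sqrt{c_{-1}}\,(u-\chi),
$$
possibly followed by dummy coordinates on which no $r_i$ depends. This parametrizes the hyperplane $y^\top a=1$ for $y=e_1/\sqrt{c_0}$, and so determines the vectors $\phi_i$. They satisfy $\|\phi_i\|^2\le L^{O(1)}/c_{-1}\le1/(2\zeta)$.

We use two starts.

- **(a)** Take $m=L^{12}+1$, $\omega^{-3}$ anchors, and uniform weights.
- **(b)** Take $m=1$ and one anchor, so that $M=6L+1$. The initial ratio $\lambda_i/\lambda_0$ is $\omega^3$ for cell kernels and $\omega(5V^2)^{-T_0}$ for the edge.

The matrices may be any positive semidefinite matrices with the following properties.

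- **(K1)** $\|K_i-\phi_i\phi_i^\top\|\le\zeta^2$ for all $i$.
- **(K2)** If $\lambda>0$ and $\Phi(\lambda)\le2$, then $d_i\ge e^{-1/\zeta}$, with one exception. When $\chi=0$, each $\mathsf B$ instead satisfies $|\log d_{\mathsf B}-2\log\lambda_{\mathsf A}|\le1/\zeta$, where $\mathsf A$ is in the same cell.

### 4.3 Behavior of the Counter

Measure time by $t=\delta k$. A kernel is *light* if its weight is at most $\zeta$, and *heavy* otherwise. Let $T\le\infty$ be the first time $t\ge L^{16}$ at which $\mathsf B$ of the top cell is heavy.

**Lemma 2 (Start and Optimality Gap).** *We have $T\ge T_0$, and $|w|\le L^{-6}$ before time $T_0$. Before time $T$, we have $\Phi\le2$ and $\lambda_0\ge0.9$. On the other hand, $\max_\lambda\Phi(\lambda)\ge L^2/49$.*

Call an iteration *steady* if $L^{16}\le t<T$ and $\operatorname{Var}(d)\le\zeta^4$. Lemma 1 will imply that the other iterations take negligible time, so we need not follow the algorithm through them.

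**Lemma 3 (Steady Iterations).** *At a steady iteration the following hold. Values of variables and of the $r_i$ are given up to an error of $\rho$.*

1. *The quantities $w,o,x_j,s,z$ lie in $\{0,1\}$, with $z\le s$. Moreover, $w=1$ exactly when all edges are heavy. Call a cell* idle *if $s=0$,* waiting *if $(s,z)=(1,0)$, and* engaged *if $s=z=1$.*
2. *The kernels of an engaged cell at level $j$ are heavy, with $r=1$ and weights $O(c_j)$. Kernels of other cells have weights $O(Lc_0)$.*
3. *A level-1 cell has $r=1-\beta^2$ if idle and $r=2$ if waiting.*
4. *A cell at level $j\ge2$ that is not engaged obeys the table below. In cases not listed, $o=1$, $|r_{\mathsf A}|\ge1/2$, $r_{\mathsf B}\ge\chi$ and $r_{\mathsf C}\ge1$. In stages 2 and 3, $\lambda_{\mathsf A}\ge c_{-1}$.*

| Case | $r_{\mathsf A}$ | $r_{\mathsf B}$ | $r_{\mathsf C}$ |
|---|---|---|---|
| $o=0$, idle | $(3+\beta-\chi)/4$ | $\chi$ | $1-\beta$ |
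| $o=0$, waiting, $\mathsf A$ light (stage 1) | $(3+h_j+\beta-\chi)/4$ | $\chi$ | $1-\beta$ |
| $o=0$, waiting, $\mathsf A$ heavy, $\mathsf B$ light (stage 2) | $1$ | $h_j-1+\beta$ | $1-\beta$ |
| $o=0$, waiting, $\mathsf A$ and $\mathsf B$ heavy (stage 3) | $1$ | $1$ | $h_j-1$ |
| $o=1$, waiting, $\mathsf C$ light | $e^{-\Lambda_j}$ | $\chi$ | $\hat v_j$ |

Using these rounded values, define the *count* of a steady iteration to be $-1$ if $w=0$, and $\sum_{j\le L}2^{j-1}x_j$ otherwise. Thus $o=1$ exactly when the count is even.

**Lemma 4 (Monotonicity of the Count).** *The count is nondecreasing over steady iterations.*

**Proposition 1 (Running Time).** *For either start, $T>2^{2^L}$ if $\chi=1/2$, and $T>2^{2^{2^{L-1}}}$ if $\chi=0$.*

**Proposition 2 (Gaussian Realization).** *For either start and either $\chi$, there is a Gaussian instance of size $L^{O(1)}$ with the same iterates and ratios $Q/Q^*$ as some matrices satisfying (K1) and (K2). All its $d_i$ are positive whenever $\lambda>0$. If $\chi=1/2$, it has no ties.*

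By Lemma 2, $Q/Q^*\ge L^2/98\ge L$ before time $T$. Since $\delta k\le k$, the two propositions give the lower bounds in Theorems 2 and 3. The convergence in Theorem 3 follows from Theorem 1(1).

## 5 Example

The first counts proceed as follows.

| Count | $x_3x_2x_1$ | Duration | Cell that engages next | Cells released |
|---|---|---|---|---|
| 0 | 000 | short | $(1,0)$ | none |
| 1 | 001 | long | $(2,0)$ | $(1,0)$ |
| 2 | 010 | short | $(1,1)$ | none |
| 3 | 011 | long | $(3,0)$ | $(2,0),(1,1)$ |

During a short phase, $\mathsf A$ loses weight in every waiting cell, and it loses more at higher levels. During the next long phase, the kernels $\mathsf A$, $\mathsf B$ and $\mathsf C$ of a waiting cell recover in that order. The lowest waiting cell finishes first and flips the last bit, which sets all the others back.

Each pair of phases multiplies the elapsed time by a large factor. When $\chi=0$, the weight of $\mathsf B$ decays at a rate proportional to $\log(1/\lambda_{\mathsf A})$, and each pair of phases at least squares the elapsed time.

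## 6 Conclusion

The convergence theorem of Kang and Xu admits an explicit iteration bound, but that bound must be doubly exponential. If their assumption of distinct input values is dropped, convergent runs can take triply exponential time. The loss can stay nearly constant while far from optimal, so a small change in the loss is an unsafe stopping rule. By (2), $\eta(\max_id_i-\bar d)$, in the notation of Section 2, bounds $Q-Q^*$ and is a safe alternative.

Our instances are adversarial. They have clustered design points and an exponentially small nugget, and the uniform start uses many redundant inputs. The bounds concern the weight procedure on a given set of kernels. We do not claim that the forward selection of Kang and Xu would produce this set. We leave open the worst case for a fixed nugget and a matching upper bound for designs with ties.

# SUPPLEMENTARY MATERIAL

## S1 Proofs for the Upper Bound

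### S1.1 Proof of Lemma 1

Expanding the last term of (2) and using $\Sigma(\mu)\alpha(\mu)=y$ proves that identity. Now let $\mu=\lambda^+$. A similar expansion gives
$$
\|\alpha-\alpha^+\|^2+\sum_i\mu_i\Big\|\frac{\lambda_i}{\mu_i}\alpha-\alpha^+\Big\|_{K_i}^2=\|\alpha\|^2+\sum_i\frac{\lambda_i^2d_i}{\mu_i}-Q^+ .
$$
The sum on the right equals $(\sum_i\lambda_id_i^\delta)(\sum_i\lambda_id_i^{1-\delta})$, which is at most $\bar d$ by Jensen's inequality. This is the majorization used by Kang and Xu. Since $Q=\|\alpha\|^2+\bar d$, the first bound in (3) follows.

Combining that bound with (2) gives
$$\sum_i(\mu_i-\lambda_i)d_i\le(2+\kappa)(Q-Q^+).$$
The left side is
$$
\frac{\sum_{i<j}\lambda_i\lambda_j(d_i^\delta-d_j^\delta)(d_i-d_j)}{\sum_i\lambda_id_i^\delta}\ \ge\ \frac{\delta\operatorname{Var}(d)}{\max_id_i},
$$
by the mean value theorem. Finally, $\max_id_i\le\kappa\|\alpha\|^2\le\kappa Q$. ∎

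### S1.2 Proof of Theorem 1

Normalize $\eta=\|y\|=1$, so that $\|\alpha\|\le1$ and $1/(2\kappa)\le Q\le1$. Steps 1–3 use only $K_i\preceq\kappa I$ and positivity of the iterates. For each nonempty $J\subseteq\{1,\dots,M\}$, fix a minimizer of $Q$ among weights supported on $J$. Denote its values of $Q$ and $\alpha$ by $Q_J$ and $\alpha_J$.

*Step 1: Small variance implies proximity to a face optimum.* Let $v^2=\operatorname{Var}(d)$. We claim that some $J$ satisfies
$$
|Q-Q_J|+\|\alpha-\alpha_J\|\le11\kappa v^{1/4}. \tag{S1}
$$
This is trivial for $v\ge1/2$. Otherwise take $J=\{i:|d_i-\bar d|\le\sqrt v\}$. By Chebyshev's inequality, the weight outside $J$ is at most $v$. Let $\lambda'$ be the normalized restriction of $\lambda$ to $J$. Then $\|\alpha-\alpha'\|$ and $|Q-Q'|$ are at most $2\kappa v$, and $|d_i-d_i'|\le4\kappa^2v$.

Apply (2), first based at the face optimum and then at $\lambda'$. This gives
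$$
\|\alpha'-\alpha_J\|^2\le Q'-Q_J\le\min\{1,\ 2\sqrt v+8\kappa^2v\},
$$
and (S1) follows.

*Step 2: Moving $\alpha$ lowers the loss.* Let $0<b\le1$, $h=b2^{-M}$ and $\Delta=\sqrt\delta\,(h/(33\kappa))^5$. We claim that for $k<l$,
$$
\|\alpha_l-\alpha_k\|\ge b\quad\Longrightarrow\quad Q_k-Q_l\ge\Delta. \tag{S2}
$$
If one step moves $\alpha$ by at least $h/6$, this follows from (3). Otherwise choose an open interval of length $h$ in $(0,b)$ that contains none of the $2^M-1$ numbers $\|\alpha_J-\alpha_k\|$. The steps that begin with $\|\alpha-\alpha_k\|$ in its middle third have total length at least $h/6$.

At these steps $\alpha$ is at least $h/3$ from every $\alpha_J$, so (S1) gives $v\ge(h/(33\kappa))^4$. The geometric mean of the two bounds in (3) is at least $\sqrt\delta\,v\|\alpha-\alpha^+\|/(2\kappa)$. Summing proves (S2).

*Step 3: Convergence.* Since $Q_k$ converges, (S2) shows that $\alpha_k$ is Cauchy. Hence each $d_i$ converges, and so does $\bar d=y^\top\alpha-\|\alpha\|^2$. Jensen's inequality and (2) give
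$$
\lambda_i^+\ge\lambda_i(d_i/\bar d)^\delta,\qquad Q-Q^*\le\max_id_i-\bar d. \tag{S3}
$$
If $\lim d_i>\lim\bar d$, the positive weight $\lambda_i$ would grow without bound. This proves part (1).

*Step 4: Counting iterations.* Take $b=\varepsilon/(20\kappa^2)$. For each $J$, the iterations with $|Q_k-Q_J|\le\Delta/3$ form an interval. At any iteration outside these intervals, $v\ge(\Delta/(33\kappa))^4$ by (S1). By (3), there are at most $(2^MR)^{O(1)}$ such iterations.

Suppose that an interval begins at $k$ with $Q_k>(1+\varepsilon)Q^*$. By (S3), some $i$ has $d_i-\bar d\ge\varepsilon/(2\kappa)$. This difference is a $5\kappa$-Lipschitz function of $\alpha$, and $\alpha$ moves by less than $b$ within the interval. Thus $d_i/\bar d\ge1+\varepsilon/(4\kappa^2)$ throughout it.

Positive definiteness implies that each step multiplies a weight by at least $\kappa^{-2}$. Hence $\log(1/\lambda_i^{(k)})\le R+2k\log\kappa$, and (S3) bounds the length of the interval by $R^{O(1)}(k+1)$. There are fewer than $2^M$ intervals. The required accuracy is therefore reached within $(2^MR)^{O(1)}R^{O(2^M)}=R^{O(2^M)}$ iterations. ∎

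## S2 Proofs for the Binary Counter

Whenever $\Phi\le2$, we have $\|a\|^2\le2$ and hence $d_i=r_i^2+O(\zeta^2)$. In that case (K2) also makes the next iterate positive.

### S2.1 Proof of Lemma 2

*Step 1: A test point.* Suppose that $\mathsf B$ of the top cell has weight at most $\omega$. Evaluate (4) at the following point, with dummy coordinates zero:

- all $p_i=V$;
- $z=3s$ and $u=v=1/2$ at levels $2,\dots,L$, so that $x_j=3w$ there;
- $z$ at level 1 chosen so that $r=0$;
- $v=0$ in the top cell, and $u$ chosen so that $r_{\mathsf A}=0$.

Every $|r_i|$ is at most $3/4$, except for the anchors and the top $\mathsf B$, where $r=O(L)$. The squared norm is $0.01+o(1)$. Thus
$$
\Phi\le\lambda_0+\tfrac9{16}(1-\lambda_0)+0.011 .
$$
Also $\Phi\ge\Phi(\lambda^{(0)})\ge\lambda_0^{(0)}=1-o(1)$. Hence $\Phi\le2$ and $\lambda_0\ge0.9$.

*Step 2: The edge variables.* Stationarity in (4) gives
$$
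\sigma p_i-\lambda_ir_i+\lambda_{i+1}r_{i+1}=e_i, \tag{S4}
$$
with the last term on the left absent for $i=m$. The vector $e$ collects the terms from the cells and from the perturbation in (K1).

If $e=0$, the maximum principle gives $V\ge p_1\ge\dots\ge p_m\ge0$. Summing (S4) then gives $\sigma p_j\le\lambda_ir_i\le\lambda_iV$ for $j\ge i$. The matrix of this linear system is at least $\sigma I$, so in general
$$
|p_j|\le V\min\{1,\lambda_i/\sigma\}+\|e\|/\sigma\qquad(j\ge i). \tag{S5}
$$

*Step 3: The initial delay.* Put $\mu_i=\lambda_i/\lambda_0$, and let $W$ be the sum of $\mu_i$ over cell kernels. Initially $W\le\omega^2/2$.

Suppose that $W\le\omega^2$ and that some edge has $\mu_i\le\omega$. Step 1 applies. By the Cauchy–Schwarz inequality, the cell kernels contribute $O(\sqrt W L/V)$ to $\|e\|$. The remaining terms are $O(L^2\sqrt{c_0})$. So $\|e\|\le\omega$, and (S5) gives $|p_j|\le1/(5V)$ for $j\ge i$. In particular $|w|\le L^{-6}$.

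Compare $a$ with the point that has the same $p$, but has $z=0$, $u=\chi$ and $v=\hat v$ in all cells. Its norm is no larger, and all its cell kernels have $r^2\le1-\beta^2$. By minimality,
$$\sum_{\rm cells}\mu_id_i\le(1-\beta^2)W+O(\zeta^2).$$
Since $d^\delta\le1+\delta(d-1)$,
$$
W^+\le(1-\delta\beta^2/2)W+O(\delta\zeta^2).
$$
Therefore, as long as some edge has $\mu_i\le\omega$, we have $W\le\omega^2$, and $W\le\zeta$ from time $L^{16}$ on.

During this period, (S5) shows that each step multiplies the ratio $\mu_j$ of an edge by at most $(5V^2)^\delta$. If an earlier edge has $\mu_i\le\omega$, the factor is at most $(5V^2)^{-\delta}$. Let $k_i$ be the first iteration with $\mu_i>\omega$. It follows that $k_{i+1}\ge2k_i$. Start (a) has $\delta k_1\ge1$, and start (b) has $\delta k_1\ge T_0$. In both cases $\delta k_m\ge T_0$. Together with Step 1, this proves the claims about $T$, $w$, $\Phi$ and $\lambda_0$.

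*Step 4: The optimum.* The edges and the top cell satisfy the identity
$$
\frac L{V-m}\sum_{i=1}^mr_i+4r_{\mathsf A}+r_{\mathsf B}+r_{\mathsf C}=4+\frac{LV}{V-m}\ge L .
$$
The coefficients sum to at most 7. With weights proportional to them, Jensen's inequality gives $\sum_i\lambda_ir_i^2\ge L^2/49$ everywhere on the hyperplane. The term $\|a\|^2$ in (4) absorbs the perturbation in (K1). ∎

### S2.2 Proof of Lemma 3

The anchors have $d=1+O(\zeta^2)$ and total weight at least $0.9$. Hence $\bar d=1+O(\zeta^2)$, and every heavy kernel has $|r|=1+O(\zeta)$.

*Step 1: Stationarity.* Put $f_i=\lambda_ir_i$. Let $\psi=f_{\mathsf A}/4$ for a cell with three kernels, and $\psi=f$ at level 1. Let $Z$ be the maximum of $1$, $|w|$ and all $|z|$. Stationarity in $u$ and $v$ gives
$$
c_{-1}(u-\chi)+f_{\mathsf B}=\psi+O(\zeta),\qquad c_0(v-\hat v_j)+f_{\mathsf C}=\psi+O(\zeta). \tag{S6}
$$
Thus $u=u_0+\psi/(c_{-1}+\lambda_{\mathsf B})$ and $v=v_0+\psi/(c_0+\lambda_{\mathsf C})$, with $u_0,v_0=O(LZ)$. The numbers $u-u_0$, $v-v_0$ and $4r_{\mathsf A}$ have the same sign, and their sum is $O(LZ)$. So all three are $O(LZ)$.

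Stationarity in $z_{jb}$ shows that $c_jz_{jb}-\psi_{jb}$ is $O(L^2c_0Z)$ for $j=1$, and is $O(|\psi_{j-1,0}|+|\psi_{j-1,1}|+\zeta)$ for $j\ge2$. By upward induction,
$$
\psi_{jb}=c_j\big(z_{jb}+O(L^2\gamma Z)\big)\qquad(j\le L).
$$
Consequently either $|z|\le L^3\gamma Z$, or $\psi$ has the sign of $z$ and $|\psi|\ge L^3c_0Z/2$. In the second case, (S6) shows that all kernels of the cell are heavy and
$$
r=\operatorname{sign}(z)+O(\zeta)\quad\text{for each of them}. \tag{S7}
$$
This gives $|z|\le3|s|+11$. Downward induction on the level yields $Z\le2^{O(L)}(1+|w|+\gamma Z)$. Since $|w|\le\sqrt{2/\sigma}$, we conclude that $Z=2^{O(L)}$. Below, $\approx$, $\lesssim$ and $\gtrsim$ allow additive errors $2^{O(L)}\gamma\le\rho$.

*Step 2: The bits.* The top $\mathsf B$ is light, so $\psi=O(Lc_{-1}Z)$ in the top cell. Hence $\|e\|\approx0$ in (S4). If an edge is light, (S5) gives $w\approx0$. If all edges are heavy, then all $p_i\ge V-2m$. Summing (S4) shows that all $r_i$ are positive, so $w\approx1$.

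Proceed downward from level $L$, assuming $s\approx0$ or $1$. If (S7) held with the negative sign, the definitions of the $r$'s would give $z>0$, a contradiction. With the positive sign they give $z\approx3s-2$, or $z\approx s-\beta^2(1-s)$ at level 1. Positivity then forces $z\approx s\approx1$. Since $s_{j0}+s_{j1}=w$, the induction continues. This proves parts 1 and 3, and part 2 for engaged cells.

*Step 3: Cells that are not engaged.* Each of $f_{\mathsf B},f_{\mathsf C}$ is either $O(L\zeta)$ or has the sign of its variable, which is then $\approx\pm1$. Also $\hat v_j>0$. So (S6) has the following consequences.

- If $\psi\le O(L\zeta)$, then $u\lesssim\chi$.
- If $\psi\le O(Lc_{-1})$, then $v\lesssim\hat v_j$.
- If $\psi\ge-O(L\zeta)$, then $u\gtrsim\chi$. Moreover $v\gtrsim\hat v_j$ if $\mathsf C$ is light, and $v\approx1$ if it is heavy.

If $\mathsf A$ were heavy with $r_{\mathsf A}\approx-1$, the first two statements would give $r_{\mathsf A}\gtrsim-3/4$. Here we use that the top cell has $s=1$ whenever $o=1$. This case is therefore impossible, and the third statement always applies.

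If $\mathsf A$ is light, then $u\approx\chi$. Either $v\approx\hat v_j$, or $\mathsf C$ is heavy with $v\approx1$ and $o=1$.

If $\mathsf A$ is heavy, then $u+v\approx h_js$, which forces $s=1$. When $o=1$ we have $\hat v_j>h_j$, so $\mathsf C$ must be heavy. When $o=0$ and $\mathsf B$ is light, $\psi=O(Lc_{-1})$, so $v\approx1-\beta$. When $o=0$ and $\mathsf B$ is heavy, $u\approx1$. This gives the table and the bounds for the unlisted cases. In stages 2 and 3, $u-\chi\gtrsim1/2$, so (S6) gives $\lambda_{\mathsf A}\ge c_{-1}$.

Finally, not all three kernels are heavy, since that would require $2\approx h_js$. By (S6), all three $f$'s are then $O(Lc_0)$, and so are the weights. At level 1, a cell that is not engaged is light by part 3. ∎

### S2.3 Proof of Lemma 4

Suppose that a steady iteration with point $a$ is followed by one with a smaller count, weights $\lambda'$ and value $\Phi'$. At the first, $\Phi=1+\|a\|^2+O(\zeta^2)$. We bound $\Phi'$ by inserting a modification of $a$ into (4).

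If both counts are nonnegative, let $j$ be the highest bit at which they differ. Modify $a$ by setting $z=0$ at all levels up to $j$, keeping $p,u,v$ fixed. The squared norm falls by at least $c_j/2$. The anchors, the edges and the engaged cells above level $j$ still have $d=1+O(\zeta)$. Every other kernel has $d=O(L^2)$, and $\lambda_i'=O(Lc_{j-1})$ by Lemma 3. Thus
$$
\Phi'\le\Phi-c_j/2+L^{O(1)}c_{j-1}<\Phi .
$$

If the later count is $-1$, some edge $i$ is light under $\lambda'$. Set $p_l=0$ for $l\ge i$. The squared norm falls by at least $\sigma$. The other edges have $d\le1+O(\zeta)$, while edge $i$ and the cells contribute at most $L^{O(1)}\gamma$. Again $\Phi'<\Phi$. Both cases contradict Lemma 1. ∎

### S2.4 Proof of Proposition 1

We may assume $T<\infty$.

*Step 1: Deficits.* Define the *deficit* $D_i=\frac12\log(\lambda_0/\lambda_i)$. Before time $T$ it is nonnegative for every cell kernel, and initially it is $O(\log L)$. Per unit time it changes at rate
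$$-\tfrac12\log d_i+O(\zeta^2).$$
At a steady iteration where Lemma 3 gives a nonzero value $r$, the rate is $-\log|r|+O(\sqrt\rho)$. When $\chi=0$, (K2) also gives, at every iteration before $T$,
$$
\text{rate of }D_{\mathsf B}=2D_{\mathsf A}+O(1/\zeta). \tag{S8}
$$

In the present normalization, (3) with $\kappa=1/\zeta$ gives
$$\Phi^+-\Phi\ge\delta\zeta^2\operatorname{Var}(d)/(3\Phi).$$
Hence the non-steady iterations before $T$ take total time at most $\zeta^{-7}$. Together they change a deficit by at most $\zeta^{-8}\le\rho T_0$. The only exception is that, when $\chi=0$, $D_{\mathsf B}$ may rise by more, as described by (S8). These errors are negligible in the estimates below.

*Step 2: The induction.* Let $t_{-1}=0$, and let $t_\nu$ be the first steady time with count at least $\nu$, for $\nu\ge0$. *Phase $\nu$* runs from $t_\nu$ to $\min\{t_{\nu+1},T\}$. By Lemma 4, its steady iterations have count $\nu$. If a phase $\nu\ge0$ ends before $T$, then some cell waiting at count $\nu$ is engaged at its end. To see this, consider the highest bit that has changed.

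For odd $\nu=-1,1,\dots,2^L-3$ and $t=t_{\nu+1}$, we prove the following.

- **(I1)** $T_0\le t<T$. Phase $\nu$ has lasted at least $t/2$, and the earlier even phases have lasted at most $t/L^7$ in total.
- **(I2)** At time $t$, every cell at level at least 2 that is waiting at count $\nu+1$ has $D_{\mathsf C}\ge\beta t/3$. The top cell has $D_{\mathsf B}\ge\beta^3T_0$.

Phase $-1$ lasts at least $T_0$ by Lemma 2, and all cells are idle in it. Each $D_{\mathsf C}$ grows at rate $(1+o(1))\beta$, and each $D_{\mathsf B}$ at rate at least $\log2-o(1)$. Thus $t_0<T$, and both claims hold for $\nu=-1$. Now assume them for some $\nu\le2^L-5$.

*Step 3: The short phase $\nu+1$.* The level-1 cell waiting at count $\nu+1$ was idle in phase $\nu$. By Lemma 3(3) and (I1), its deficit at time $t$ lies in $[\beta^2t/3,\,2\beta^2t]$. In phase $\nu+1$ this deficit falls at rate $\log2$. So the length $S$ of the phase is at most $3\beta^2t$.

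In the other waiting cells, $D_{\mathsf C}$ falls at rate $O(\log L)$, so $\mathsf C$ stays light by (I2). These cells follow the last row of the table, and their $D_{\mathsf B}$ increases. The phase therefore ends before $T$, and the level-1 cell is the one that engages. Hence
$$
\beta^2t/3\le S\le3\beta^2t .
$$

For a waiting cell at level $j\ge2$, define
$$
g_j=\log\frac{3+h_j+\beta-\chi}4,\qquad g_j'=\log(h_j-1+\beta),\qquad \tau_j=\frac{\Lambda_jS}{g_j},
$$
$$
P_j=\begin{cases}\tau_j\log2,&\chi=1/2,\\ g_j\tau_j^2,&\chi=0,\end{cases}\qquad\qquad H_j=\tau_j+\frac{P_j}{g_j'} .
$$
Note that $\tau_j\ge L^3t$.

The steady rate of $D_{\mathsf A}$ is at most $\log2$ in odd phases and at most $\Lambda_j+o(1)$ in even phases. By (I1), $D_{\mathsf A}=O(\Lambda_jt/L^7)=O(\beta\Lambda_jS)$ up to time $t$. At $t'=t+S$ we obtain
$$
D_{\mathsf A}=(1+O(\beta))\,g_j\tau_j,\qquad S/2\le D_{\mathsf B}=O(\beta P_j). \tag{S9}
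$$
For the last estimate, use $r_{\mathsf B}\gtrsim1/2$ when $\chi=1/2$, which gives $D_{\mathsf B}\le t'$. When $\chi=0$, (S8) gives $D_{\mathsf B}=O(t'g_j\tau_j)$.

*Step 4: One waiting cell in the long phase $\nu+2$.* The waiting cells are now exactly those covered by (S9). Fix one, at level $j$. At any time in the phase, let $\ell_1,\ell_2,\ell_3$ be the total steady times it has spent in stages 1, 2 and 3 since $t'$.

Let $\vartheta$ be the midpoint of $\frac12\log(1/c_{-1})$ and $\frac12\log(1/\zeta)$. The quantity $\max\{D_{\mathsf A},\vartheta\}$ falls at rate $g_j+O(\sqrt\rho)$ in stage 1. It does not change in stages 2 and 3, because $\lambda_{\mathsf A}\ge c_{-1}$ there. Thus $\ell_1\le(1+O(\beta))\tau_j$, and
$$
D_{\mathsf A}=g_j(\tau_j-\ell_1)+O(\beta g_j\tau_j). \tag{S10}
$$
In particular, $\ell_1=(1+O(\beta))\tau_j$ once $\mathsf A$ has been heavy.

From then on, the total contribution of stage 1 to $D_{\mathsf B}$ is $(1+O(\beta))P_j$. For $\chi=1/2$ this follows from the table. For $\chi=0$ it follows by integrating (S8) with (S10). In that case non-steady iterations add only $O(\zeta^{-7}g_j\tau_j)=O(\beta P_j)$. Therefore, once $\mathsf A$ has been heavy,
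$$
D_{\mathsf B}=P_j-g_j'\ell_2+O(\beta P_j)+O\big(\sqrt\rho\,(\ell_2+\ell_3)\big). \tag{S11}
$$

Since $r_{\mathsf C}\gtrsim1-\beta$ at all steady iterations, we also have
$$
0\le D_{\mathsf C}\le2\beta(t'+\ell_1+\ell_2)-\ell_3/2 .
$$
So $\ell_3=O(\beta(\tau_j+\ell_2))$. Since $D_{\mathsf B}\ge0$, (S11) gives $\ell_2\le(1+O(\beta))P_j/g_j'$. The last error term in (S11) is then $O(\beta P_j)$ as well.

We conclude that the phase lasts at most $(1+O(\beta))H_j$. If it ends with this cell engaged, then $\mathsf A$ and $\mathsf B$ are heavy, and (S10) and (S11) show that it lasts at least $(1-O(\beta))H_j$.

*Step 5: The lowest waiting cell finishes first.* Let $j$ now be the lowest waiting level. Since $\nu+2\le2^L-3$, we have $j\le L$. Every higher waiting level $i$ satisfies $H_i\ge(1+1/L)H_j$. For $i\le L$ this follows from $\Lambda_i/\Lambda_j=i/j$. For the top cell it follows from $\Lambda_{L+1}/\Lambda_j\ge L$ and $g_{L+1},g_{L+1}'=O(\log L)$. Since $\beta=L^{-2}$, the phase lasts at most $(1-1/(2L))H_i$.

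Consider the cell at level $i$. Until its $\mathsf A$ has been heavy, only stage 1 occurs, and $D_{\mathsf B}\ge S/3$ by (S9). Afterwards $\ell_1\ge(1-O(\beta))\tau_i$, so $\ell_2\le(1-1/(2L))P_i/g_i'$. Then (S11) gives $D_{\mathsf B}\ge P_i/(3L)\ge S$.

Thus $\mathsf B$ stays light in every higher waiting cell, including the top cell. The phase ends before $T$ with the level-$j$ cell engaged, and its length is $(1+O(\beta))H_j\ge L^7S$. This proves (I1) at $t_{\nu+3}$, and the second part of (I2).

A cell waiting at count $\nu+3$ was, at count $\nu+2$, either idle or waiting above level $j$. If it has three kernels, then $r_{\mathsf C}\approx1-\beta$ at every steady iteration of the phase. This proves the first part of (I2) and completes the induction.

*Step 6: Growth.* The definition of $H_j$ and the bound $\tau_j\ge L^3t$ give $t_{\nu+3}\ge4t_{\nu+1}$. When $\chi=0$, they give $t_{\nu+3}\ge t_{\nu+1}^2$. There are $2^{L-1}-1$ such steps, and $t_0\ge T_0\ge4$. Both bounds on $T$ follow. ∎

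### S2.5 Proof of Proposition 2

*Step 1: Supports.* Assign to each kernel a set $J_i$ of coordinates of $a$. If $\chi=1/2$, let $J_i$ contain all coordinates.

If $\chi=0$, let $J_0$ contain all coordinates except those of the variables $u$. Give each cell with three kernels a private set $U$, consisting of its $u$-coordinate and $|J_0|-1$ new dummy coordinates. Put $J_{\mathsf B}=U$ and $J_{\mathsf A}=J_0\cup U$, and put $J_i=J_0$ for every other kernel.

In both cases $\phi_i$ vanishes outside $J_i$, and the dimension is $L^{O(1)}$. Choose $\tilde\phi_i$ within $\zeta^3$ of $\phi_i$ entrywise and zero outside $J_i$. On $J_i$, take its entries to be nonzero multiples of $\zeta^4$ with distinct absolute values.

*Step 2: A fold-over design.* Put $\eta=\zeta^6$ and $\xi_i=\zeta^3\tilde\phi_i/2$. For each coordinate $k$ of $a$, create two runs with
$$X_{(k,\pm),i}=\tfrac12\pm\xi_{ik}.$$
Let the response be $\pm1$ at the runs $(1,\pm)$ and zero elsewhere. The instance has size $L^{O(1)}$, and it has no ties when $\chi=1/2$.

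The response lies in the subspace of vectors that change sign when all paired runs are exchanged. Every kernel matrix preserves this subspace. In its natural orthonormal basis, the $i$th matrix divided by $\eta$ is
$$
(K_i)_{kl}=\frac2\eta\,e^{-\xi_{ik}^2-\xi_{il}^2}\sinh(2\xi_{ik}\xi_{il})=\tilde\phi_{ik}\tilde\phi_{il}+O(\zeta^4).
$$
The response is a multiple of $e_1$, and its scale affects neither the iterates nor $Q/Q^*$. These matrices satisfy (K1).

*Step 3: Singular values.* Let $0<b_1<\dots<b_q$ and $0<b_1'<\dots<b_q'$. Expand $\sinh$ in its power series and apply the Cauchy–Binet formula. Generalized Vandermonde determinants with increasing positive nodes and increasing exponents are positive. Keeping only the first term gives
$$
\det\big[\sinh(2b_kb_l')\big]\ge\prod_{k=1}^q\frac{2^{2k-1}b_kb_k'}{(2k-1)!}\prod_{k<l}(b_l^2-b_k^2)(b_l'^2-b_k'^2).
$$
The signs of the $\xi_{ik}$ only change signs of rows and columns. Hence every square submatrix of $K_i$ with rows and columns in $J_i$ has all its singular values between $\exp(-L^{O(1)})$ and $\exp(L^{O(1)})$.

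*Step 4: Property (K2).* If $J_i$ contains the first coordinate, where $a$ equals $\sqrt{c_0}$, Step 3 gives $d_i\ge\exp(-L^{O(1)})$. This covers every kernel except $\mathsf B$ when $\chi=0$. For that case, the rows in $U$ of the equation $(I+\sum_i\lambda_iK_i)a=\Phi y$ read
$$
\big(I+\lambda_{\mathsf A}(K_{\mathsf A})_{UU}+\lambda_{\mathsf B}(K_{\mathsf B})_{UU}\big)a_U=-\lambda_{\mathsf A}(K_{\mathsf A})_{UJ_0}\,a_{J_0}.
$$
Since $\|a_{J_0}\|\ge\sqrt{c_0}$, Step 3 shows that $a_U\ne0$, and hence $d_{\mathsf B}>0$, whenever $\lambda>0$. If $\Phi\le2$, then also $\|a_{J_0}\|\le\sqrt2$. Step 3 then gives
$$|\log d_{\mathsf B}-2\log\lambda_{\mathsf A}|\le L^{O(1)}\le1/\zeta. \qquad ∎$$
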